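\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\ub}{\overline{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Uniqueness, regularity, and robust computation of globally optimal
three-dimensional Navier--Stokes flows for small control costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $L^2$ velocity tracking problem with $L^2$ regularization for the
three-dimensional evolutionary Navier--Stokes equations, with an unconstrained
control acting in the whole domain. Let the domain be bounded and smooth, let
the solenoidal initial velocity belong to $W^{1,p}_0$, and let the target belong
to $L^r(0,T;L^p)$, where $3<p<\infty$ and $2/r+3/p\le1$. We prove that, for data
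of any size and every sufficiently small regularization parameter $\varrho$,
there is exactly one global minimizer among all Leray--Hopf solutions, and that
it is a strong solution. On Lipschitz domains this holds for $p$ close to $3$,
and hence for all bounded targets. The condition $2/r+3/p\le1$ cannot be relaxed:
we construct one target, lying in all spaces with $2/r+3/p>1$, for which
uniqueness fails along a sequence $\varrho_k\to0$. For bounded targets on convex
polyhedra, we derive error estimates for a divergence-free finite element scheme
with time step $h^2$ and $\varrho=h^4$. On sufficiently fine quasi-uniform
meshes, a gradient method with fixed step size converges to the global minimizer
of the discrete problem, at a rate that is independent of the mesh size, the
time horizon, and the viscosity $\nu\le1$.
\end{abstract}

\noindent{\bf Keywords:} Navier--Stokes equations, optimal control, $L^2$
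regularization, global optimality, finite element discretization, robust solvers.

\smallskip
\noindent{\bf MSC:} 49J20, 49K20, 35Q30, 76D55, 65M60, 65K10

\section{Introduction}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, and let
$Q=\Omega\times(0,T)$. Given a target $\ub$ and a regularization parameter
$\varrho>0$, we look for a velocity $u_\varrho$ and a control
$z_\varrho\in L^2(Q)$ that minimize
\begin{equation}\label{cost}
 \mathcal J(u,z)=\frac12\int_Q|u-\ub|^2\,dx\,dt+\frac\varrho2\int_Q|z|^2\,dx\,dt
\end{equation}
subject to the Navier--Stokes equations with viscosity $\nu>0$,
\begin{equation}\label{state}
 \partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi=z,\quad
 \operatorname{div}u=0,\quad u|_{\partial\Omega}=0,\quad u(0)=u_0 .
\end{equation}
Formally, the scaled optimal control $q=\sqrt\varrho\,z$ is solenoidal, vanishes
on $\partial\Omega$, and solves the adjoint problem
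\begin{equation}\label{adjoint}
 -\partial_tq-\nu\Delta q-(\nabla q+\nabla q^\top)u+\nabla\widetilde\pi
 =\varrho^{-1/2}(\ub-u),\quad q(T)=0 .
\end{equation}
This is a basic model problem of flow control; see, e.g., \cite{AT,Fur00}.

For the Poisson equation in place of \eqref{state}, Langer, L\"oscher,
Steinbach, and Yang \cite{LLSY} showed that the choice $\varrho=h^4$ balances the
regularization error and the finite element error, and that it makes the Schur
complement of the optimality system spectrally equivalent to the mass matrix.
Their approach has since been developed for general linear state equations
\cite{LLSY25}. Its message is that $\varrho^{1/4}$ is a length, and that the
tracking term dominates the differential operator on all larger scales.

For \eqref{state}, two difficulties arise before one can speak of errors or
solvers. First, the functional \eqref{cost} only bounds the energy of the flow.
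A minimizer exists among the Leray--Hopf weak solutions, but the energy bound
gives neither its regularity nor the validity of \eqref{adjoint}. For this
reason the three-dimensional theory works with modified functionals that control
stronger norms of the state; see Fursikov \cite{Fur83,Fur00}, and Casas and
Chrysafinos \cite{CC}, who also prove error estimates for local minimizers.
Second, the problem is not convex. Nonlinear tracking problems can have several
global minimizers, see Pighin \cite{Pig} and Christof and Hafemeyer \cite{CH},
and descent methods can be trapped in local ones. Parameter-robust
preconditioners such as those in \cite{LP} address the linearized systems, and
not global optimality. For semilinear elliptic equations, Ahmad Ali, Deckelnick,
and Hinze \cite{ADH} proved that a stationary point is the unique global
minimizer if its adjoint state is small enough. This condition has to be checked
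after the stationary point has been found.

In this paper, we show that the length $\varrho^{1/4}$ removes both
difficulties. What matters is a Reynolds number of the data at this length, and
this number tends to zero with $\varrho$. For $u_0\in W^{1,p}_0$ and a target in
the Ladyzhenskaya--Prodi--Serrin class $L^r(0,T;L^p(\Omega))$, $2/r+3/p\le1$, the
unmodified problem \eqref{cost}--\eqref{state} has a unique global minimizer for
all small $\varrho$. The optimal flow is strong, and $\mathcal J$ grows
quadratically on the whole admissible set (Theorem~\ref{thm:main} and
Corollary~\ref{cor:serrin}). Here $3<p<\infty$ is arbitrary for smooth domains,
and $p$ is close to $3$ for Lipschitz domains. The scaling of this result is
sharp (Theorem~\ref{thm:sharp}). For bounded targets on convex polyhedra, we
then obtain counterparts of both results of \cite{LLSY}: error estimates for
$\varrho=h^4$ (Theorem~\ref{thm:fem}), and, for small $h$, a mesh-independent
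convergence rate of a gradient method in the $L^2$ inner product. Its limit is
the global minimizer of the discrete problem (Theorem~\ref{thm:solver}).

The idea of certifying global optimality by a bound on the adjoint state is that
of \cite{ADH}; a related argument for the Euler equations is due to Brenier
\cite{Bre}. Our contribution is to construct, for large and rough data, a
stationary point that satisfies such a bound. Biswas and Price \cite{BP} showed
that a strong linear feedback can enforce the regularity of three-dimensional
flows under a condition on the observed data. Their feedback is prescribed, and
is not the solution of an optimization problem.

Section~\ref{sec:unique} contains the proof of uniqueness and regularity, and
Section~\ref{sec:sharp} the counterexamples. Regularization and finite element
errors are estimated in Sections~\ref{sec:reg} and~\ref{sec:fem}. The solver is
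analyzed in Section~\ref{sec:solver}, and Section~\ref{sec:concl} closes with
the limitations of the results and some open questions.

\section{Uniqueness and regularity of the optimal flow}\label{sec:unique}
In Sections~\ref{sec:unique}--\ref{sec:reg} we take $\nu=1$. The general case is
reduced to this one by the substitution $u(x,t)=\nu\widehat u(x,\nu t)$, which
replaces $\varrho$ by $\nu^2\varrho$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and the inner product of
$L^2(\Omega)$, add the index $Q$ for those of $L^2(Q)$, and write $\|\cdot\|_p$
for the norm of $L^p(\Omega)$. Constants $c$ do not depend on $\varrho$, $T$,
$u_0$, or $\ub$.

Let $H$, $V$, $L^p_\sigma$, and $W_p$ be the closures of the solenoidal test
functions in $L^2$, $H^1$, $L^p$, and $W^{1,p}$. Let $P$ be the orthogonal
projection onto $H$, let $A$ be the Stokes operator, and put
\[
 Y=H^1(0,T;H)\cap L^2(0,T;D(A))\subset C([0,T];V),\qquad
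 b(u,v,w)=\langle(u\cdot\nabla)v,w\rangle .
\]
We use the following known facts. There is $p_\Omega>3$, with $p_\Omega=\infty$
if $\partial\Omega$ is smooth, such that, for $3<p<p_\Omega$, the projection $P$
is bounded in $L^p$, the operator $A$ is sectorial of angle zero in
$L^p_\sigma$, and its square root has the domain $W_p$, with equivalent norms.
See \cite{Gi81,Gi85} for smooth domains, and \cite{FMM,Shen,Tol} for Lipschitz
domains; the latter results are collected in
\cite[Theorems 1.1, 2.1, 2.4]{Tol}. We fix such a $p$ throughout. By the moment
inequality, $v=(\lambda-A)^{-1}Pf$ satisfies
\begin{equation}\label{resolvent}
 |\lambda|\,\|v\|_p+|\lambda|^{1/2}\|\nabla v\|_p\le c\,\|f\|_p
 \quad\mbox{for }|\arg\lambda|\ge\pi/8 .
\end{equation}
Moreover, $e^{-tA}$ is uniformly bounded in $L^p_\sigma$ and in $W_p$.

Let $u_0\in W_p$ and $\ub\in L^2(Q)$. A pair $(v,\zeta)$ is \emph{admissible} if
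$\zeta\in L^2(Q)$, and if $v$ is a Leray--Hopf solution for the force $\zeta$.
This means that $v\in L^2(0,T;V)$ is weakly continuous with values in $H$, solves
\eqref{state} weakly, and satisfies
\begin{equation}\label{energy}
 \frac12\|v(t)\|^2+\int_0^t\|\nabla v\|^2\,ds\le
 \frac12\|u_0\|^2+\int_0^t\langle\zeta,v\rangle\,ds\quad\mbox{for all }t\in[0,T].
\end{equation}
By density, functions in $Y$ are allowed as test functions. A solution is
\emph{strong} if it belongs to $Y$. By the classical compactness argument, see,
e.g., \cite{Sohr}, a sequence of admissible pairs that is bounded in $L^2(Q)$ has
a subsequence converging to an admissible pair, strongly in $L^2(Q)$ for the
states and weakly for the controls. Hence global minimizers exist for every
$\varrho>0$.

We set $\mu=\varrho^{-1/2}$, $\alpha=\frac12(1-\frac3p)>0$,
$\Gamma_\mu(t)=\mu^{1/2}|t|^{-1/2}e^{-\mu|t|/3}$, and
\[
 \|v\|_{(\mu)}=\|v\|_p+\mu^{-1/2}\|\nabla v\|_p,\qquad
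 [f]_\mu=\sup_{0\le t\le T}\int_0^T\Gamma_\mu(t-s)\,\|f(s)\|_p\,ds .
\]
H\"older's inequality gives
\begin{equation}\label{holder}
 [f]_\mu\le c_r\,\mu^{1/r}\,\|f\|_{L^r(0,T;L^p)}\quad\mbox{for }2<r\le\infty .
\end{equation}
The Reynolds number of the data at the length $\mu^{-1/2}=\varrho^{1/4}$ is
\begin{equation}\label{kappa}
 \kappa=\kappa(\varrho)=\mu^{-\alpha}\big(\|u_0\|_{(\mu)}+[\ub]_\mu\big).
\end{equation}
We begin with the linear part of the optimality system.

\begin{lemma}\label{lem:linear}
For $u_0\in W_p$ and $f,g\in L^2(Q)$, the system
\begin{equation}\label{linear}
 \partial_tu+Au-\mu q=Pf,\quad -\partial_tq+Aq+\mu u=Pg,\quad
 u(0)=u_0,\quad q(T)=0
\end{equation}
has a unique solution $(u,q)\in Y\times Y$. With $c_1=c_1(\Omega,p)$, there holds
\begin{equation}\label{linest}
 \sup_t\big(\|u(t)\|_{(\mu)}+\|q(t)\|_{(\mu)}\big)\le
 c_1\big(\|u_0\|_{(\mu)}+\mu^{-1}[f]_\mu+\mu^{-1}[g]_\mu\big).
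\end{equation}
\end{lemma}

\begin{proof}
The function $U(t)=e^{-\mu t}e^{-tA}u_0$ belongs to $Y$, and
$\|U(t)\|_{(\mu)}\le c\|u_0\|_{(\mu)}$. Subtracting it from $u$ replaces $(f,g)$
by $(f+\mu U,g-\mu U)$. By \eqref{holder} with $r=\infty$, we may therefore
assume $u_0=0$.

We first solve the scalar problem in which $A$ is replaced by a number $\lambda$ in
\[
 \Sigma=\{|\arg\lambda|\le\pi/8\}\cup\{|\lambda|\le\mu/8\}.
\]
Put $\Lambda=(\lambda^2+\mu^2)^{1/2}$ and
$\beta=\mu/(\lambda+\Lambda)=(\Lambda-\lambda)/\mu$. In the sector we have
$|\arg\Lambda|\le\pi/8$ and $|\lambda+\Lambda|\ge|\Lambda|\ge\max\{|\lambda|,\mu\}$.
In the disk we have $|\Lambda/\mu-1|\le1/64$ and $|1/\beta-1|\le9/64$. Thus, in all
of $\Sigma$,
\[
 |\arg\Lambda|\le\frac\pi8,\quad|\arg\beta|\le\frac\pi8,\quad|\beta|\le\frac65,\quad
 \operatorname{Re}\Lambda\ge\frac{|\lambda|+\mu}{3}.
\]
Let $t\ge0$ and $\xi=\beta^2e^{-2\Lambda t}$. If $2t\operatorname{Re}\Lambda\le1$,
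then $|\arg\xi|\le\pi/4+\tan(\pi/8)<\pi/2$. Otherwise, $|\xi|<3/5$. In both cases,
\begin{equation}\label{denominator}
 |1+\beta^2e^{-2\Lambda t}|\ge2/5 .
\end{equation}
The variables $y_1=u-\beta q$ and $y_2=q+\beta u$ solve
\[
 y_1'+\Lambda y_1=f+\beta g,\quad -y_2'+\Lambda y_2=g-\beta f,\quad
 y_1(0)=-\beta y_2(0),\quad y_2(T)=\beta y_1(T).
\]
With $I_1=\int_0^Te^{-\Lambda(T-s)}(f+\beta g)\,ds$ and
$I_2=\int_0^Te^{-\Lambda s}(g-\beta f)\,ds$, the boundary conditions are
equivalent to
\[
 y_1(0)=-\frac{\beta I_2+\beta^2e^{-\Lambda T}I_1}{1+\beta^2e^{-2\Lambda T}},\qquad
 y_2(T)=\frac{\beta I_1-\beta^2e^{-\Lambda T}I_2}{1+\beta^2e^{-2\Lambda T}} .
\]
We insert these values into the variation of constants formula, and recover
$u=(y_1+\beta y_2)/(1+\beta^2)$ and $q=(y_2-\beta y_1)/(1+\beta^2)$. Each of the
numbers $t+s$, $2T-t-s$, and $2T\pm(t-s)$ is at least $|t-s|$. Using
\eqref{denominator}, we therefore obtain
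\begin{equation}\label{kernel}
 \binom uq(t)=\int_0^Tk_\lambda(t,s)\binom fg(s)\,ds,\qquad
 |k_\lambda(t,s)|\le c\,e^{-(|\lambda|+\mu)|t-s|/3},
\end{equation}
with a matrix kernel that is holomorphic in $\lambda$.

By Young's inequality, the operator in \eqref{kernel} has norm at most
$c/(|\lambda|+\mu)$ in $L^2(0,T)$. Expansion in the eigenfunctions of $A$ now
gives unique solvability of \eqref{linear} in $Y\times Y$. For $t\ne s$, define
\[
 k_A(t,s)=\frac1{2\pi i}\int_{\partial\Sigma}k_\lambda(t,s)(\lambda-A)^{-1}P\,d\lambda .
\]
On $\partial\Sigma$ we have $|\lambda|\ge\mu/8$, and \eqref{resolvent} gives
$\|(\lambda-A)^{-1}Pf\|_{(\mu)}\le c(\mu|\lambda|)^{-1/2}\|f\|_p$. Since
$\int_{\partial\Sigma}|\lambda|^{-1/2}e^{-|\lambda|t/3}|d\lambda|\le ct^{-1/2}$ for
$t>0$, the norm of $k_A(t,s)$ from $L^p$ to $(W_p,\|\cdot\|_{(\mu)})$ is at most
$c\mu^{-1}\Gamma_\mu(t-s)$. If the right-hand side of \eqref{linest} is finite,
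then $\int_0^Tk_A(t,s)(f,g)^\top(s)\,ds$ converges in $W_p\times W_p$. By Cauchy's
formula, it has the same eigenfunction coefficients as $(u,q)^\top(t)$. This proves
\eqref{linest}.
\end{proof}

We can now state the main result. Its proof combines a fixed point argument in
the spirit of Kato \cite{Kato} with Serrin's relative energy inequality \cite{Ser}.

\begin{theorem}\label{thm:main}
Let $3<p<p_\Omega$, $u_0\in W_p$, and $\ub\in L^2(Q)$. There is
$\kappa_0=\kappa_0(\Omega,p)>0$ such that, if $\kappa(\varrho)\le\kappa_0$, then
$\mathcal J$ has exactly one global minimizer $(u_\varrho,z_\varrho)$ among all
admissible pairs. The functions $u_\varrho$ and $q=\sqrt\varrho\,z_\varrho$ belong
to $Y\cap L^\infty(0,T;W_p)$, and solve \eqref{state}--\eqref{adjoint}. Every
admissible pair $(v,\zeta)$ satisfies
\begin{equation}\label{growth}
 \mathcal J(v,\zeta)\ge\mathcal J(u_\varrho,z_\varrho)+
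 \frac14\|v-u_\varrho\|_Q^2+\frac\varrho4\|\zeta-z_\varrho\|_Q^2 .
\end{equation}
\end{theorem}

\begin{proof}
We first construct a solution of \eqref{state}--\eqref{adjoint}. Map
$(u,q)\in L^\infty(0,T;W_p)^2$ to the solution of \eqref{linear} with
\[
 f=-(u\cdot\nabla)u,\qquad g=\mu\ub+(\nabla q+\nabla q^\top)u .
\]
For $v,w\in W_p$, the Gagliardo--Nirenberg inequality gives
$\|v\|_\infty\le c\|v\|_p^{1-3/p}\|\nabla v\|_p^{3/p}\le c\mu^{3/(2p)}\|v\|_{(\mu)}$,
and hence
\[
 \mu^{-1}\big\||v|\,|\nabla w|\big\|_p\le c\,\mu^{-\alpha}\|v\|_{(\mu)}\|w\|_{(\mu)} .
\]
Consider the closed ball of radius $2c_1\mu^\alpha\kappa$ in the norm on the left of
\eqref{linest}. By Lemma~\ref{lem:linear} and \eqref{holder}, our map is bounded on
this ball by $c_1\mu^\alpha\kappa(1+c\kappa)$, and its Lipschitz constant is at
most $c\kappa$. For small $\kappa_0$, it has a fixed point $(u,q)\in Y\times Y$ in
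the ball. With $z=\mu q$, the pair $(u,z)$ is admissible, and \eqref{adjoint} holds.

Let $\phi$ be $u(t)$ or $q(t)$. Then
$\|\nabla\phi\|_p\le2c_1\kappa\,\mu^{1-3/(2p)}$. For $w\in V$ we have
$\|w\|_{2p/(p-1)}^2\le c\|w\|^{2-3/p}\|\nabla w\|^{3/p}$. The inequalities of
H\"older and Young thus give
\begin{equation}\label{bsmall}
 |b(w,\phi,w)|\le c\,\kappa\,\big(\mu\|w\|^2+\|\nabla w\|^2\big)
 \le\frac18\big(\mu\|w\|^2+\|\nabla w\|^2\big),
\end{equation}
after decreasing $\kappa_0$ if necessary.

Now let $(v,\zeta)$ be any admissible pair, and put $w=v-u$ and
$d^2=\|w\|_Q^2+\varrho\|\zeta-z\|_Q^2$. We add \eqref{energy} and the energy
equality for $u$. From the sum we subtract the equation for $v$ tested with $u$,
and the equation for $u$ tested with $v$. This gives
\begin{equation}\label{relative}
 \frac12\|w(t)\|^2+\int_0^t\|\nabla w\|^2\,ds\le
 \int_0^t\big[\langle\zeta-z,w\rangle-b(w,u,w)\big]\,ds .
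\end{equation}
Since $\|\zeta-z\|_Q\|w\|_Q\le\mu d^2/2$, we conclude from \eqref{bsmall} that
\begin{equation}\label{gradw}
 \|\nabla w\|_Q^2\le\mu\,d^2 .
\end{equation}
Next we test the difference of the two state equations with $q$. We use $w(0)=0$,
$q(T)=0$, the identity
$b(u,w,q)+b(w,u,q)=-\langle(\nabla q+\nabla q^\top)u,w\rangle$, and
\eqref{adjoint}, to find
\[
 \langle\zeta-z,q\rangle_Q=\mu\,\langle\ub-u,w\rangle_Q-\int_0^Tb(w,q,w)\,dt .
\]
As $\varrho z=\mu^{-1}q$, it follows that
\[
 \mathcal J(v,\zeta)-\mathcal J(u,z)
 =\frac{d^2}2+\langle u-\ub,w\rangle_Q+\varrho\langle z,\zeta-z\rangle_Q
 =\frac{d^2}2-\frac1\mu\int_0^Tb(w,q,w)\,dt .
\]
By \eqref{bsmall} and \eqref{gradw}, the last term is at most $d^2/4$ in modulus.
This proves \eqref{growth}, and with it the optimality and uniqueness of $(u,z)$.
\end{proof}

\begin{cor}\label{cor:serrin}
Let $3<p<p_\Omega$, $2/r+3/p\le1$, $u_0\in W_p$, and $\ub\in L^r(0,T;L^p(\Omega))$.
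Then there is $\varrho_0>0$ such that the conclusions of Theorem~\ref{thm:main} hold
for all $\varrho\le\varrho_0$. They also hold whenever $\varrho\le1$ and
\begin{equation}\label{threshold}
 \varrho^{\frac14(1-\frac3p)}\|u_0\|_{W^{1,p}}+
 \varrho^{\frac14(1-\frac2r-\frac3p)}\|\ub\|_{L^r(0,T;L^p)}\le c_0,
\end{equation}
where $c_0>0$ depends only on $\Omega$, $p$, and $r$.
\end{cor}

\begin{proof}
We have $r>2$ and $1/r\le\alpha$. By \eqref{holder}, $\kappa$ is bounded by a
multiple of the left-hand side of \eqref{threshold}. It remains to show that
$\kappa\to0$ as $\varrho\to0$ if $1/r=\alpha$. For $\varepsilon>0$, write
$\ub=f_1+f_2$ with $f_1\in L^\infty(0,T;L^p)$ and
$\|f_2\|_{L^r(0,T;L^p)}\le\varepsilon$. Then \eqref{holder} gives
$\limsup_{\varrho\to0}\kappa\le c_r\varepsilon$.
\end{proof}

For smooth domains, Corollary~\ref{cor:serrin} covers every $\ub\in L^5(Q)$. We
note two further consequences of $\kappa\le\kappa_0$. By \eqref{relative},
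\eqref{bsmall}, and Gronwall's lemma, $u_\varrho$ is the only Leray--Hopf solution
driven by $z_\varrho$. Moreover, if $(v,\zeta)$ is a global minimizer for any other
target $\ub'\in L^2(Q)$, then
$\mathcal J(v,\zeta)-\mathcal J(u_\varrho,z_\varrho)\le\langle\ub'-\ub,v-u_\varrho\rangle_Q$.
Hence \eqref{growth} gives the stability estimate
\[
 \|v-u_\varrho\|_Q^2+\varrho\,\|\zeta-z_\varrho\|_Q^2\le16\,\|\ub'-\ub\|_Q^2 .
\]

\section{Sharpness of the assumptions on the target}\label{sec:sharp}
In this section $u_0=0$. Let $\mathcal D$ be the space of smooth solenoidal fields
with compact support in $\R^3\times(0,\infty)$. Functions are extended by zero, and
unmarked norms and inner products of time-dependent fields refer to
$L^2(\R^3\times(0,\infty))$. Let $\mathbb P$ be the Helmholtz projection on
$\R^3$. For $v\in\mathcal D$, put
\[
 B(v)=\mathbb P\,(v\cdot\nabla)v,\qquad Z(v)=\partial_tv-\Delta v+B(v),\qquad
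 \mathcal F(v)=\frac12\|v\|^2+\frac12\|Z(v)\|^2 .
\]
The pair $(v,Z(v))$ is admissible on every cylinder that contains the support of
$v$. That a lack of convexity leads to multiple minimizers for some target is a
known principle \cite{CH,Pig}. We need a version that controls the size of the
target, and that works at infinitely many scales at once.

\begin{lemma}\label{lem:nonconvex}
There are $m,w\in\mathcal D$ such that
$\delta:=\mathcal F(m)-\frac12[\mathcal F(m+w)+\mathcal F(m-w)]>0$.
\end{lemma}

\begin{proof}
Choose a solenoidal $U\in C_0^\infty(\R^3)$ with $U\ne0$ and $U_3=0$. Outside the
support of $U$, we have $B(U)=\nabla\psi$ with a harmonic function
\[
 \psi(x)=\sum_{i,j}\Big(\int_{\R^3}U_iU_j\,dy\Big)\,\partial_i\partial_j\frac1{4\pi|x|}
 +O(|x|^{-4}).
\]
The leading term does not vanish on the $x_3$-axis. Hence the trace-free matrix
$\nabla^2\psi(y)$ is nonzero at some $y\notin\operatorname{supp}U$. Let $e$ be a unit
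eigenvector for a negative eigenvalue. Put $W=e\times\nabla\chi$, where $\chi$ is a
radial bump function centered at $y$. Then $\int W\otimes W\,dx$ is a positive
multiple of $I-e\otimes e$, and $\nabla^2\psi(y):(I-e\otimes e)>0$. If the support of
$\chi$ is small enough, it does not meet that of $U$, and
\[
 \int_{\R^3}B(U)\cdot B(W)\,dx=-\int_{\R^3}\nabla^2\psi:W\otimes W\,dx<0 .
\]
Take $0\ne\eta\in C_0^\infty(0,\infty)$, $w=\eta W$, and $m=a\eta U$ with $a>0$. As
the supports are disjoint, $Z(m\pm w)=Z(m)+B(w)\pm(\partial_t-\Delta)w$ and
$\langle(\partial_t-\Delta)m,B(w)\rangle=0$. Therefore
\[
 -\delta=\frac12\Big(\|w\|^2+\|(\partial_t-\Delta)w\|^2+\|B(w)\|^2\Big)
 +a^2\int_0^\infty\eta^4\,dt\int_{\R^3}B(U)\cdot B(W)\,dx,
\]
which is negative for large $a$.
\end{proof}

We fix $m$, $w$, and $\delta$, and denote by $B_R$ the ball of radius $R$ about the
origin.

\begin{lemma}\label{lem:lsc}
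There are $n\in\mathbb N$ and a set $\mathcal G$, the convex hull of finitely many
elements of $\mathcal D$, such that
\begin{equation}\label{lsc}
 \frac12\|v\|^2+\frac12\|\zeta\|^2+\max_{g\in\mathcal G}\langle g,m-v\rangle
 \ge\mathcal F(m)-\frac\delta2
\end{equation}
for every admissible pair $(v,\zeta)$ on any cylinder $\Omega'\times(0,T')$ with
$\Omega'\supset B_n$ and $T'\ge n$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,\ldots\in\mathcal D$ be dense in $L^2(0,\infty;L^2_\sigma(\R^3))$, and
let $\mathcal G_n$ be the convex hull of $0,g_1,\ldots,g_n$. Suppose that, for every
$n$, some pair $(v_n,\zeta_n)$ violates the assertion with
$\mathcal G=\mathcal G_n$. The maximum is nonnegative. Hence these pairs are bounded
in $L^2$, and a subsequence converges weakly to some $(v,\zeta)$. For all $j$ we get
$\langle g_j,m-v\rangle\le\mathcal F(m)$. By density, this forces $v=m$.

By \eqref{energy}, $v_n$ is bounded in $L^\infty(L^2)\cap L^2(H^1)$. For solenoidal
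$\phi\in C_0^\infty(\R^3)$, the state equation shows that the functions
$t\mapsto\int v_n(t)\cdot\phi\,dx$, with $n$ large, are equicontinuous on any given
bounded interval. So a subsequence of $v_n(t)$ converges weakly in $L^2(\R^3)$ for
every $t$, and thus strongly in $H^{-1}(B_R)$ for every $R$. Dominated convergence
and the bound in $L^2(H^1)$ give $v_n\to m$ locally strongly in $L^2$. We can
therefore pass to the limit in the state equation, and obtain
$\mathbb P\zeta=Z(m)$. Weak lower semicontinuity now yields
$\liminf\frac12(\|v_n\|^2+\|\zeta_n\|^2)\ge\mathcal F(m)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\Omega$ be any bounded Lipschitz domain, $x_0\in\Omega$, $T>0$, and $u_0=0$.
There is a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] For every sufficiently small $\varrho$, there is a solenoidal target
$\ub\in C_0^\infty(Q)$ that has at least two globally optimal states and satisfies
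\[
 \varrho^{\frac14(1-\frac2r-\frac3p)}\|\ub\|_{L^r(0,T;L^p)}\le C
 \quad\mbox{for all }r,p\in[1,\infty].
\]
\item[(ii)] There are a solenoidal target $\ub\in C^\infty(Q)$ and a geometric
sequence $\varrho_k\to0$ such that there are at least two globally optimal states for
each $\varrho_k$. This target satisfies $|\ub(x,t)|\le C/(|x-x_0|+\sqrt t)$. It
belongs to weak $L^5(Q)$, to $L^\infty(0,T;L^3)$, and to $L^r(0,T;L^p)$ whenever
$2/r+3/p>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x_0=0$, and put $(S_\ell v)(x,t)=\ell^{-1}v(x/\ell,t/\ell^2)$. Then
\begin{equation}\label{scaling}
 \|S_\ell v\|_{L^r(L^p)}=\ell^{\frac2r+\frac3p-1}\|v\|_{L^r(L^p)},\qquad
 \|Z(S_\ell v)\|^2=\ell^{-1}\|Z(v)\|^2 .
\end{equation}
If controls are scaled with the factor $\ell^{-3}$, this change of variables
preserves admissibility. It transforms the problem on $Q$ with $\varrho=\ell^4$ into
the problem on $\ell^{-1}\Omega\times(0,\ell^{-2}T)$ with $\varrho=1$, and divides
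the cost by $\ell^3$.

Choose $R\ge\max\{n,2\}$ such that $m$, $w$, and all elements of $\mathcal G$ are
supported in $B_R\times(1/R,R)$. Choose $\ell_0$ with $B_{R\ell_0}\subset\Omega$ and
$R\ell_0^2\le T$. We prove (ii) first. Let $\ell_k=\varepsilon^k\ell_0$ and
$\varrho_k=\ell_k^4$, where $\varepsilon\le1/R$ will be fixed below. For
$g=(g_k)\in\mathcal G^{\mathbb N}$, define
\[
 \ub[g]=\sum_{k\ge1}S_{\ell_k}g_k .
\]
The terms have disjoint supports in time. By \eqref{scaling} and the location of
the supports, each such target has the regularity and the bounds stated in (ii).
The map $g\mapsto\ub[g]$ is continuous from the product topology to $L^2(Q)$.

To select $g$, we define, for $f\in L^2(Q)$,
\[
 \Phi_k(f)=\min\Big\{\frac12\|v\|^2+\frac{\varrho_k}2\|\zeta\|^2+
 \langle f,S_{\ell_k}m-v\rangle:\ (v,\zeta)\mbox{ admissible on }Q\Big\}.
\]
The minimizers are those of $\mathcal J$ for the target $f$ and
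$\varrho=\varrho_k$. They satisfy $\|v\|\le2\|f\|$. Hence $\Phi_k$ is concave and
locally Lipschitz continuous. The set-valued map
\[
 g\mapsto\prod_{k\ge1}\operatorname*{argmax}_{g'\in\mathcal G}\,
 \Phi_k\big(\ub[g]+S_{\ell_k}(g'-g_k)\big)
\]
has a closed graph and nonempty convex values. It acts on
$\mathcal G^{\mathbb N}$, which is a compact convex subset of a locally convex
Hausdorff space. By the Kakutani--Fan--Glicksberg theorem \cite{Gli}, such a map has
a fixed point $g$. We put $\ub=\ub[g]$.

Suppose that, for some $k$, there is only one optimal state $v$. Let
$g'\in\mathcal G$ and $f=S_{\ell_k}(g'-g_k)$. For $0<s<1$, let $v_s$ be an optimal
state for the target $\ub+sf$. Then
\[
 \Phi_k(\ub)\ge\Phi_k(\ub+sf)\ge\Phi_k(\ub)+s\,\langle f,S_{\ell_k}m-v_s\rangle .
\]
As $s\to0$, a subsequence of $v_s$ converges to an optimal state for $\ub$, that is,
to $v$. Hence $\langle f,S_{\ell_k}m-v\rangle\le0$. From now on we use the variables
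scaled by $\ell_k$, and again denote the optimal pair by $(v,\zeta)$. We have shown
that
\begin{equation}\label{maximal}
 \langle g_k,m-v\rangle=\max_{g'\in\mathcal G}\langle g',m-v\rangle .
\end{equation}

The scaled target is $G_-+g_k+G_+$, where
$G_-=\sum_{j>k}S_{\ell_j/\ell_k}g_j$ vanishes for $t\ge1/R$, and
$G_+=\sum_{j<k}S_{\ell_j/\ell_k}g_j$ vanishes for $t\le R$. By \eqref{scaling},
$\|G_-\|^2\le c\varepsilon^3$ and $\|Z(G_+)\|^2\le c\varepsilon$, with $c$
independent of $k$ and $\varepsilon$. Put
$\gamma=\mathcal F(m)-\langle g_k,m\rangle+\frac12\|g_k\|^2$. We compare
$(v,\zeta)$ with the two admissible states $G_++m\pm w$, and average their costs.
Lemma~\ref{lem:nonconvex} and the disjointness of the supports in time give
\begin{equation}\label{upper}
 \mathcal J(v,\zeta)\le\gamma-\delta+\frac12\|G_-\|^2+\frac12\|Z(G_+)\|^2
 \le\gamma-\delta+c\,\varepsilon .
\end{equation}
Let $(v',\zeta')$ be the restriction of $(v,\zeta)$ to $0<t<R$. Then
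$\|v'\|\le c$ by \eqref{upper}. Using \eqref{maximal} and Lemma~\ref{lem:lsc}, we
get
\begin{align*}
 \mathcal J(v,\zeta)&\ge\frac12\|v'-g_k-G_-\|^2+\frac12\|\zeta'\|^2\\
 &\ge\frac12\|v'\|^2+\frac12\|\zeta'\|^2+\langle g_k,m-v'\rangle
 +\gamma-\mathcal F(m)-\|v'\|\,\|G_-\|
 \ \ge\ \gamma-\frac\delta2-c\,\varepsilon .
\end{align*}
This contradicts \eqref{upper} if $\varepsilon$ is small, uniformly in $k$. Thus
(ii) is proved.

For (i), we apply the same argument to a single scale
$\ell=\varrho^{1/4}\le\ell_0$. Then $G_\pm=0$ and $\ub=S_\ell g$ with
$g\in\mathcal G$, and the bound follows from \eqref{scaling}.
\end{proof}

By (i), the power of $\varrho$ that multiplies the target in \eqref{threshold} is
optimal. By (ii), Corollary~\ref{cor:serrin} fails for $2/r+3/p>1$, and also at the
endpoint $(r,p)=(\infty,3)$.

\section{Regularization error estimates}\label{sec:reg}
From now on, $\Omega$ is smooth or a convex polyhedron, so that
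$\|v\|_{H^2}\le c\|Av\|$ for $v\in D(A)$; see \cite{Sohr,Dau}. We assume that
$u_0\in W_p$ and that
\[
 M:=\|\ub\|_{L^\infty(Q)}+\|u_0\|_{W^{1,p}}<\infty .
\]
For every state $v$, we have $\|v-\ub\|_Q^2=\|v-P\ub\|_Q^2+\|\ub-P\ub\|_Q^2$. Hence
only $P\ub$ can be approached. We measure its smoothness by
\[
 E(\ell)=\inf\big\{\|v-P\ub\|_Q+\ell^2\|v\|_Y:\ v\in Y,\ v(0)=u_0\big\},
\]
where $\|v\|_Y^2=\|\partial_tv\|_Q^2+\|Av\|_Q^2+\|\nabla v(0)\|^2$. By density,
$E(\ell)\to0$ as $\ell\to0$. With $Y_0=\{v\in Y:v(0)=0\}$, interpolation gives
\begin{equation}\label{rates}
 E(\ell)=O(\ell^s)\quad\mbox{if}\quad
 P\ub-e^{-tA}u_0\in[L^2(0,T;H),Y_0]_{s/2},\quad0\le s\le2 .
\end{equation}
For $s<1/2$, one has $D(A^{s/2})=H\cap H^s(\Omega)$, see \cite{MM}. It then suffices
that $P\ub\in H^{s,s/2}(Q)$, which allows jumps.

\begin{lemma}\label{lem:comparison}
For $0<\ell\le1$, there is $v\in Y$ with $v(0)=u_0$ and
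\[
 \|v-P\ub\|_Q+\ell^2\|v\|_Y\le c\,E(\ell),\qquad
 \sup_t\big(\|v(t)\|_p+\ell\,\|\nabla v(t)\|_p\big)\le c\,M .
\]
\end{lemma}

\begin{proof}
Let $(v,q)$ solve \eqref{linear} with $\mu=\ell^{-2}$, $f=0$, and $g=\mu\ub$. The
second estimate follows from \eqref{linest}. This system is the optimality system
for minimizing the convex functional
$\|v-P\ub\|_Q^2+\ell^4\|\partial_tv+Av\|_Q^2$ subject to $v(0)=u_0$. The minimum is
at most $2E(\ell)^2$. The first estimate now follows from
$\|v\|_Y^2\le\|\partial_tv+Av\|_Q^2+2\|\nabla u_0\|^2$ and
$\ell^2\|\nabla u_0\|\le E(\ell)$.
\end{proof}

\begin{cor}\label{cor:reg}
For $\varrho\le1$, every global minimizer of \eqref{cost}--\eqref{state} satisfies
\[
 \|u_\varrho-P\ub\|_Q+\sqrt\varrho\,\|z_\varrho\|_Q\le c\,(1+M)\,E(\varrho^{1/4}).
\]
\end{cor}

\begin{proof}
Take $v$ from Lemma~\ref{lem:comparison} with $\ell=\varrho^{1/4}$, and put
$\zeta=\partial_tv+Av+(v\cdot\nabla)v$. Since
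$\|(v\cdot\nabla)v\|\le\|v\|_3\|\nabla v\|_6\le cM\|Av\|$, the pair $(v,\zeta)$ is
admissible, and $\|\zeta\|_Q\le c(1+M)\|v\|_Y$. Now use
$\mathcal J(u_\varrho,z_\varrho)\le\mathcal J(v,\zeta)$.
\end{proof}

\section{Finite element error estimates}\label{sec:fem}
Let $\Omega$ be a convex polyhedron with a shape regular, quasi-uniform tetrahedral
mesh of size $h\le1$. We now admit any viscosity $0<\nu\le1$. The quantities $M$ and
$E$ keep their definitions, which do not involve $\nu$. We choose
\[
 \varrho=h^4,\qquad\mbox{time step }h^2,\qquad T=Nh^2,\quad N\in\mathbb N .
\]
Constants depend on $\Omega$, $p$, the regularity of the mesh, and the penalty
parameter below, but not on $h$, $T$, $\nu$, or the data.

We use the divergence-free discontinuous Galerkin method of \cite{CKS}, with central
fluxes. Let $X_h$ be the space of discontinuous piecewise linear vector fields, and
let $V_h=X_h\cap H$ be the space of solenoidal Brezzi--Douglas--Marini fields. Let
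$Q_h$ and $P_h$ be the $L^2$ projections onto $X_h$ and $V_h$. The canonical
interpolant $\Pi_h$ is defined elementwise, and maps piecewise $H^1$ fields in $H$
to $V_h$. On each element $K$, it satisfies
\begin{equation}\label{bdm}
 \|v-\Pi_hv\|_K+h\,\|\nabla(v-\Pi_hv)\|_K\le c\,h^j\,|v|_{H^j(K)},\quad j=1,2,
\end{equation}
and we have $\|\Pi_hv\|_p\le c(\|v\|_p+h\|\nabla v\|_p)$ for $v\in W_p$; see
\cite{BBF}. Here $\|\cdot\|_K$ is the norm of $L^2(K)$. With the usual jumps
$[\cdot]$ and averages $\{\cdot\}$ on the faces $F$, and a fixed penalty parameter
$\eta$, let
\begin{align*}
 a_h(v,w)&=\sum_K\int_K\nabla v:\nabla w
 -\sum_F\int_F\Big(\{\partial_nv\}\cdot[w]+\{\partial_nw\}\cdot[v]
 -\frac\eta h\,[v]\cdot[w]\Big),\\
 b_h(u,v,w)&=\sum_K\int_K(u\cdot\nabla)v\cdot w
 -\sum_{F\not\subset\partial\Omega}\int_F(u\cdot n_F)\,[v]\cdot\{w\}.
\end{align*}
We identify $u=(u^1,\ldots,u^N)\in V_h^N$ with a function that is piecewise constant
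in time. The discrete problem is to minimize $\mathcal J(u,z)$ over
$V_h^N\times V_h^N$ subject to $u^0=P_hu_0$ and
\begin{equation}\label{scheme}
 h^{-2}\langle u^n-u^{n-1},w\rangle+\nu\,a_h(u^n,w)+b_h(u^n,u^n,w)
 =\langle z^n,w\rangle
\end{equation}
for all $w\in V_h$ and $n=1,\ldots,N$. These equations determine $z$ from $u$. Writing
$h^2z=q(u)$, we have to minimize the quartic polynomial
\[
 \mathcal J_h(u)=\frac12\|u-\ub\|_Q^2+\frac12\|q(u)\|_Q^2,\qquad u\in V_h^N .
\]
It is coercive, so global minimizers exist.

\begin{theorem}\label{thm:fem}
Under the assumptions of this section, every global minimizer
$(u_{\varrho h},z_{\varrho h})$ of the discrete problem satisfies
\[
 \|u_{\varrho h}-P\ub\|_Q+\sqrt\varrho\,\|z_{\varrho h}\|_Q\le c\,(1+M)\,E(h).
\]
In particular, the left-hand side is $O(h^s)$ under the assumption in \eqref{rates}.
\end{theorem}

\begin{proof}
Take $v$ from Lemma~\ref{lem:comparison} with $\ell=h$. Let $v^n$ be its mean value
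over the $n$-th time interval, and put $v_h^n=\Pi_hv^n$ for $n\ge1$, and
$v_h^0=P_hu_0$. Poincar\'e's inequality in time, \eqref{bdm}, and
$\|u_0-P_hu_0\|\le ch\|\nabla u_0\|$ give
\[
 \|v_h-v\|_Q+\Big(h^2\sum_{n=1}^N\|v_h^n-v_h^{n-1}\|^2\Big)^{1/2}\le c\,h^2\,\|v\|_Y .
\]
Let $w\in V_h$. By consistency, $a_h(v^n,w)=-\langle\Delta v^n,w\rangle$. Trace and
inverse inequalities and \eqref{bdm} then yield
$|a_h(v_h^n,w)|\le c\|v^n\|_{H^2}\|w\|$. Furthermore,
$h\|v_h^n\|_\infty\le c\|v_h^n\|_3\le cM$, by an inverse inequality and the second
estimate of Lemma~\ref{lem:comparison}. Hence
\begin{align*}
 |b_h(v_h^n,v_h^n,w)|&\le|b_h(v_h^n,v_h^n-v^n,w)|+
 |\langle(v_h^n\cdot\nabla)v^n,w\rangle|\\
 &\le c\,\big(h\|v_h^n\|_\infty+\|v_h^n\|_3\big)\|v^n\|_{H^2}\|w\|
 \le c\,M\,\|v^n\|_{H^2}\|w\| .
\end{align*}
Altogether, $\|q(v_h)\|_Q\le c(1+M)h^2\|v\|_Y$. Since $V_h\subset H$, the assertion
follows from $\mathcal J_h(u_{\varrho h})\le\mathcal J_h(v_h)$.
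\end{proof}

For $\nu=1$, Corollary~\ref{cor:reg} and the triangle inequality give the same bound
for $\|u_{\varrho h}-u_\varrho\|_Q+\sqrt\varrho\,\|z_{\varrho h}-z_\varrho\|_Q$.

\section{Robust solvers}\label{sec:solver}
We keep the setting of Section~\ref{sec:fem}, and show how to compute the global
minimizer. Define $\mathcal A:L^2(\Omega)\to X_h$ by
$\langle\mathcal Af,w\rangle=h^2a_h(Q_hf,w)$ for $w\in X_h$, and put
$\mathcal A_h=P_h\mathcal AP_h$. Both operators are self-adjoint in $L^2(\Omega)$.
Let $\omega_K$ be the union of $K$ and its neighbors. Inverse inequalities give
\begin{equation}\label{local}
 \|\mathcal Af\|_K\le c\,\|f\|_{\omega_K},\qquad
 \|\mathcal Af\|\le\overline\lambda\,\|f\|,
\end{equation}
with $\overline\lambda$ independent of $h$. Let $D$ be the $N\times N$ matrix with $1$
on the diagonal and $-1$ on the subdiagonal. On $V_h^N$, we define
$\mathcal L=D+\nu\mathcal A_h$, and bilinear maps $\mathcal N$ and $\mathcal N^*$ with
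values in $V_h^N$ by
\[
 \langle\mathcal N(u,v)^n,w\rangle=h^2b_h(u^n,v^n,w),\qquad
 \langle\mathcal N^*(u,v)^n,w\rangle=h^2b_h(u^n,w,v^n)+h^2b_h(w,u^n,v^n)
\]
for $w\in V_h$. Let $d_h=(P_hu_0,0,\ldots,0)$, and let $\ub_h$ be the $L^2(Q)$
projection of $\ub$ onto $V_h^N$. Then
\begin{equation}\label{gradient}
 q(u)=\mathcal Lu-d_h+\mathcal N(u,u),\qquad
 \nabla\mathcal J_h(u)=u-\ub_h+\mathcal L^*q(u)+\mathcal N^*(u,q(u)),
\end{equation}
where the gradient and the adjoint $\mathcal L^*$ refer to $L^2(Q)$. We consider the
iteration
\begin{equation}\label{iteration}
 u^{(0)}=0,\qquad u^{(k+1)}=u^{(k)}-\omega\,\nabla\mathcal J_h(u^{(k)}),\qquad
 \omega=\frac1{1+(2+\overline\lambda)^2} .
\end{equation}
This is the gradient method preconditioned by the mass matrix of $V_h^N$.

The Schur complement $\mathcal S=I+\mathcal L^*\mathcal L$ satisfies
$I\le\mathcal S\le\omega^{-1}I$, as in \cite{LLSY}. An $L^2$ bound alone does not
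control the convection term, however. We need a norm that excludes concentration, and
in which the nonlocal projection $P_h$ is stable. With weights of the kind introduced
in \cite{Nat}, we define
\[
 \sigma_y(x)=(|x-y|^2+h^2)^{1/2},\qquad
 \|f\|_*=\sup_{y\in\Omega}\|\sigma_y^{-1}f\|,\qquad
 \tn{u}=\max_{1\le n\le N}\|u^n\|_* .
\]
Since $|x|^{-2}$ is locally integrable in $\R^3$, and $\sigma_y\le ch$ on $\omega_K$
for $y\in K$, we have
\begin{equation}\label{norms}
 \|f\|\le c\,\|f\|_*,\qquad\|f\|_*\le c\,\|f\|_\infty,\qquad
 \|f\|_{\omega_K}\le c\,h\,\|f\|_* .
\end{equation}

\begin{lemma}\label{lem:weighted}
There holds $\|\sigma_y^{\pm1}P_hf\|\le c\|\sigma_y^{\pm1}f\|$ for all $y\in\Omega$.
If $\lambda\in\mathbb C$ has distance at least $\delta>0$ from
$[-\overline\lambda,\overline\lambda]$, then
$\|(\lambda-\mathcal A_h)^{-1}P_hf\|_*\le c_\delta\|f\|_*$.
\end{lemma}

\begin{proof}
Fix $y$, write $\sigma=\sigma_y$, and let $X=X_i$ denote multiplication by
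$x_i-y_i$. Then $\|\sigma f\|^2=h^2\|f\|^2+\sum_i\|X_if\|^2$. We estimate commutators
with $X$ in terms of the norm
\[
 \|f\|_-=h\,\|f\|+\sup_{0\ne\phi\in H^1(\Omega)^3}
 \frac{|\langle f,\phi\rangle|}{\|\phi\|_{H^1}} .
\]
Hardy's inequality $\|\sigma^{-1}\phi\|\le c\|\phi\|_{H^1}$ gives
$\|f\|_-\le c\|\sigma f\|$. On a convex domain, $P$ is bounded in $H^1$, because
$H(\operatorname{curl})\cap H_0(\operatorname{div})$ embeds into $H^1$
\cite[Theorem 2.17]{ABDG}. Since $P_h\phi=P\phi-(I-P_h)P\phi$, and
$\|(I-P_h)P\phi\|\le ch\|\phi\|_{H^1}$ by \eqref{bdm}, we obtain
\begin{equation}\label{Pminus}
 \|P_hf\|_-\le c\,\|f\|_- .
\end{equation}

We first consider the projection. For $v\in V_h$, write $(I-P)Xv=\nabla\psi$, where
$\psi$ has mean value zero. Then
$\langle\nabla\psi,\nabla\chi\rangle=-\langle v_i,\chi\rangle$ for all
$\chi\in H^1(\Omega)$. Hence $\|\nabla\psi\|\le c\|v\|_-$, and
$\|\nabla\psi\|_{H^1}\le c\|v\|$ by convexity \cite{Gri}. The field $Xv-\nabla\psi$
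lies in $H$, so that its interpolant lies in $V_h$. Therefore
\[
 (I-P_h)Xv=(I-P_h)(\nabla\psi+e),\qquad e=(I-\Pi_h)(Xv-\nabla\psi).
\]
From \eqref{bdm} and $|Xv|_{H^2(K)}\le ch^{-1}\|v\|_K$, we get $\|e\|\le ch\|v\|$.
It follows that
\[
 \|(I-P_h)Xv\|\le c\,\|v\|_-,\qquad
 |\langle(I-P_h)f,Xv\rangle|\le c\,\|(I-P_h)f\|_-\,\|v\| .
\]
As $[P_h,X]=P_hX(I-P_h)-(I-P_h)XP_h$, these estimates and \eqref{Pminus} give
\begin{equation}\label{commP}
 \|[P_h,X]f\|\le c\,\|f\|_- .
\end{equation}
In particular, $\|\sigma P_hf\|\le c\|\sigma f\|$. The estimate with $\sigma^{-1}$
follows by duality.

Next we consider $\mathcal A$. On each element we may subtract a constant from $X$
without changing the commutator. Thus \eqref{local} gives
$\|[\mathcal A,X]f\|\le ch\|f\|$. For $\phi\in H^1(\Omega)^3$, we have
$\|\nabla Q_h\phi\|_K\le c\|\nabla\phi\|_K$ and
$\|\phi-Q_h\phi\|_{\partial K}\le ch^{1/2}\|\nabla\phi\|_K$. Hence, by the definition
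of $a_h$,
\[
 \|\mathcal A\phi\|_K\le c\,h\,\|\nabla\phi\|_{\omega_K}
 +c\,h^{1/2}\,\|\phi\|_{\partial K\cap\partial\Omega}.
\]
The trace theorem in $W^{1,1}$, applied to $|\phi|^2/\sigma$, and Hardy's inequality
yield $\|\sigma^{-1/2}\phi\|_{\partial\Omega}\le c\|\phi\|_{H^1}$. Since $\sigma$
varies only by a bounded factor on each $\omega_K$, we obtain
$|\langle f,\mathcal A\phi\rangle|\le c(h\|f\|+h^{1/2}\|\sigma^{1/2}f\|)\|\phi\|_{H^1}$.
With $h\le\sigma$ and the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{Aminus}
 \|\mathcal Af\|_-\le c\,\big(h\,\|f\|\,\|\sigma f\|\big)^{1/2}.
\end{equation}

Finally, let $f\in V_h$ and $v=(\lambda-\mathcal A_h)^{-1}f\in V_h$, where all spaces
are complexified. The resolvent has norm at most $1/\delta$ in $L^2(\Omega)$, so that
$h\|v\|\le\|\sigma f\|/\delta$. Put
$\Theta=\|\sigma f\|+(\|\sigma f\|\,\|\sigma v\|)^{1/2}$. From
$\lambda v=f+P_h\mathcal Av$, $|\lambda|\ge\delta$, \eqref{Pminus}, and
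\eqref{Aminus}, we get $\|v\|_-+\|\mathcal Av\|_-\le c_\delta\Theta$. By
\eqref{commP}, the $L^2$ norm of
\[
 [\mathcal A_h,X]v=P_h\mathcal A[P_h,X]v+P_h[\mathcal A,X]v+[P_h,X]\mathcal Av
\]
is therefore at most $c_\delta\Theta$. Since
$(\lambda-\mathcal A_h)Xv=Xf-[\mathcal A_h,X]v$, we conclude that
$\|\sigma v\|\le c_\delta\Theta$. Young's inequality gives
$\|\sigma v\|\le c_\delta\|\sigma f\|$. Thus $(\lambda-\mathcal A_h)^{-1}P_h$ is
bounded for the weight $\sigma$. Applying this to the complex conjugate of $\lambda$
and taking adjoints gives the bound for the weight $\sigma^{-1}$.
\end{proof}

The next lemma transfers the spectral equivalence of $\mathcal S$ and the identity to
the norm $\tn{\cdot}$. In time, it uses a band structure argument as in \cite{DMS}.

\begin{lemma}\label{lem:power}
Let $\mathcal T=I-\omega\mathcal S$ and $\theta_0=1-\omega/3$. Then
$\tn{\mathcal T^ku}\le c\,\theta_0^k\,\tn{u}$ for all $u\in V_h^N$ and $k\ge0$.
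\end{lemma}

\begin{proof}
Consider the tridiagonal matrix
$G(\lambda)=I-\omega[I+(D^\top+\nu\lambda)(D+\nu\lambda)]$. The spectral norm of $D$
is at most $2$. Hence that of $G(\lambda)$ is at most $1-\omega$ for
$\lambda\in[-\overline\lambda,\overline\lambda]$. It is at most $1-\omega/2$ in a
complex $\delta$-neighborhood of this interval, where $\delta$ depends only on
$\overline\lambda$. The block $(n,j)$ of $\mathcal T^k$ is the polynomial
$(G^k)_{nj}$ evaluated at $\mathcal A_h$. By Cauchy's formula on the boundary of the
neighborhood and Lemma~\ref{lem:weighted}, its norm on $(V_h,\|\cdot\|_*)$ is at most
$c(1-\omega/2)^k$. The block vanishes for $|n-j|>k$. Therefore
$\tn{\mathcal T^ku}\le c(2k+1)(1-\omega/2)^k\tn{u}\le c\theta_0^k\tn{u}$.
\end{proof}

\begin{theorem}\label{thm:solver}
Under the assumptions of Section~\ref{sec:fem}, there is $c_*>0$, independent of $h$,
$T$, $\nu$, and the data, with the following property. If $hM^2\le c_*$, then
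$\mathcal J_h$ has a unique global minimizer $u_{\varrho h}$, and
\begin{equation}\label{dgrowth}
 \mathcal J_h(v)\ge\mathcal J_h(u_{\varrho h})+\frac14\|v-u_{\varrho h}\|_Q^2
 \quad\mbox{for all }v\in V_h^N .
\end{equation}
The iterates \eqref{iteration} and the controls $z^{(k)}=h^{-2}q(u^{(k)})$ satisfy
\begin{equation}\label{rate}
 \|u^{(k)}-u_{\varrho h}\|_{L^\infty(0,T;L^2)}
 +\sqrt\varrho\,\|z^{(k)}-z_{\varrho h}\|_{L^\infty(0,T;L^2)}
 \le c\,M\,\Big(1-\frac\omega4\Big)^k .
\end{equation}
\end{theorem}

\begin{proof}
For $v_1,v_2,v_3\in V_h$, inverse inequalities give
\[
 h^2|b_h(v_1,v_2,v_3)|\le c\,h^{-1/2}\sum_K
 \|v_1\|_{\omega_K}\|v_2\|_{\omega_K}\|v_3\|_{\omega_K}.
\]
By \eqref{norms}, for every permutation $(i,j,l)$ of $(1,2,3)$ and every $y$,
\begin{equation}\label{trilinear}
 h^2|b_h(v_1,v_2,v_3)|\le c\,h^{1/2}\,\|v_i\|_*
 \min\big\{\|v_j\|\,\|v_l\|,\ \|\sigma_y^{-1}v_j\|\,\|\sigma_yv_l\|\big\}.
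\end{equation}
We test the definitions of $\mathcal N$ and $\mathcal N^*$ with $w=P_hf$, and use
$\|\sigma_yP_hf\|\le c\|\sigma_yf\|$. This yields
\begin{equation}\label{Nbound}
 \tn{\mathcal N(u,v)}+\tn{\mathcal N^*(u,v)}\le c\,h^{1/2}\,\tn{u}\,\tn{v}.
\end{equation}
By \eqref{local}, \eqref{norms}, and Lemma~\ref{lem:weighted}, the operators
$\mathcal L$ and $\mathcal L^*$ are uniformly bounded in $\tn{\cdot}$, and
$\tn{\ub_h}+\tn{d_h}\le cM$.

According to \eqref{gradient}, the iteration reads $u^{(k+1)}=\Psi(u^{(k)})$, where
\[
 \Psi(u)=\mathcal Tu+\omega f_h-\omega\mathcal R(u),\quad
 f_h=\ub_h+\mathcal L^*d_h,\quad
 \mathcal R(u)=\mathcal L^*\mathcal N(u,u)+\mathcal N^*(u,q(u)).
\]
By Lemma~\ref{lem:power}, the norm
$\tn{u}_0=\sup_{k\ge0}\theta_0^{-k}\tn{\mathcal T^ku}$ is uniformly equivalent to
$\tn{u}$, and $\tn{\mathcal Tu}_0\le\theta_0\tn{u}_0$. Fix $c_2$ such that
$\tn{f_h}_0\le c_2M$, and consider the ball $\tn{u}_0\le4c_2M$. If $hM^2\le1$, then
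\eqref{Nbound} shows that, on this ball, $\tn{q(u)}\le cM$, the map $q$ has Lipschitz
constant $c$, and $\mathcal R$ has Lipschitz constant $ch^{1/2}M$. For small $c_*$,
the Lipschitz constant of $\Psi$ is thus at most
$\theta_0+ch^{1/2}M\le1-\omega/4$. Since $\tn{\Psi(0)}_0\le\omega c_2M$, the ball is
mapped into itself. Hence the iterates converge to a point $u$ with
$\nabla\mathcal J_h(u)=0$ and $\tn{q(u)}\le cM$. By \eqref{norms}, the estimate
\eqref{rate} holds for this point.

It remains to show that $u$ is the global minimizer. For any $v=u+w\in V_h^N$, we
have the exact expansion
\[
 \mathcal J_h(v)-\mathcal J_h(u)=\langle\nabla\mathcal J_h(u),w\rangle_Q
 +\frac12\|w\|_Q^2+\frac12\|q(v)-q(u)\|_Q^2+\langle\mathcal N(w,w),q(u)\rangle_Q .
\]
By \eqref{trilinear}, the last term is bounded by $ch^{1/2}M\|w\|_Q^2$. For small
$c_*$, this proves \eqref{dgrowth}.
\end{proof}

Theorems~\ref{thm:fem} and~\ref{thm:solver} together give
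\[
 \|u^{(k)}-P\ub\|_Q+\sqrt\varrho\,\|z^{(k)}\|_Q\le
 c\,(1+M)\,E(h)+c\,\sqrt T\,M\,(1-\omega/4)^k .
\]
For fixed data as in \eqref{rates}, $O(|\ln h|)$ steps therefore reach the accuracy
$O(h^s)$. One step consists of local operations and two applications of $P_h$ per
time level. Each application is a mixed Neumann problem for the Laplacian, always
with the same matrix, and all time levels can be treated in parallel. Neither the
state equation nor the adjoint equation has to be solved.

\section{Conclusions and outlook}\label{sec:concl}
With an unconstrained control in the whole domain, and for data as in
Corollary~\ref{cor:serrin}, a small control cost makes the three-dimensional velocity
tracking problem well posed. The global minimizer is unique, strong, and stable with
respect to the target, although the data may be large and the target discontinuous.
On smooth domains, the line $2/r+3/p=1$ separates the Lebesgue classes in which this
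holds for every target from those in which it does not. For bounded targets on convex
polyhedra and small $h$, the relation $\varrho=h^4$ of \cite{LLSY} yields both the
orders of convergence known from the linear case and a robust solver for the global
optimization problem.

The proofs rely on the control being available everywhere and without bounds.
Localized controls and control constraints are not covered, and neither is the
endpoint $(r,p)=(2,\infty)$. The threshold for $\varrho$ in the continuous problem
depends on the viscosity, whereas the discrete results do not. As in \cite{LLSY}, the
finite element estimates concern the discrete state, and not the exact flow driven by
the discrete control. Estimates for that flow, inexact projections within a nested
iteration, and numerical experiments on the size of the thresholds are left for
future work.

\end{document}
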